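# Adapting action sets from a user's choices alone: optimal rates at no cost in safety

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the latent-type model of interface adaptation, a user solves a Markov decision process (MDP) within an action set picked by a learner, and the learner infers her type from the resulting transitions. We ask what can be done by watching only which actions she chooses. Suppose there are $n$ types and $m$ action sets, and the interface may offer $K\ge2$ of these sets at each state. A round consists of fixing such a menu and seeing her choice at every state. We show that, for $K\le m/2$ and $n\ge m$, the minimax number of rounds in which she is denied her optimal policy is $\Theta\big(\frac mK\log_m n\big)$. We also determine the leading constant. The bound does not depend on the number of states, the discount factor, or the statistical distance between types. It is attained by learners under which no user's value ever decreases at any state. For $K=2$ and $m\ge20$, a deterministic polynomial-time algorithm needs at most $(m+1)\log_m n$ such rounds, while every deterministic learner needs $(m-O(\sqrt m))\lfloor\log_m n\rfloor$ in the worst case.

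## 1 Introduction

An interface can usually expose only a few of its controls at once. A game controller has a handful of buttons, and an editor has room for a handful of tools in each context. Which controls should be exposed depends on who is using them.

Ramamoorthy, Mahmud, Rosman and Kohli [1] model this by treating the user as an MDP whose transitions depend on a hidden type. A learner selects an action set, and the user acts optimally within it. They ask that adaptation be *safe* (no worse than the best static setting), *efficient* (reaching the user's own optimum) and *quick*. Their algorithm, BEAT, scores a type by the probability it gives to the observed transitions. Its rate therefore deteriorates as the transition laws of different types approach one another.

This likelihood takes no account of whether a type would have *chosen* the observed actions. Yet the user knows her type, and her choices reflect an exact solution of her own planning problem. This suggests our question: **how many action sets must a user be shown if the learner sees only what she chooses?** To let her compare action sets, we allow the interface to offer two or more at each state.

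The difficulty is that a choice at one state depends on what is offered at all the others. She may reject a control that belongs to her optimal policy, because the controls that make it useful are missing elsewhere. She may also accept one that does not belong to it. A menu can moreover draw the same answer from every type while being optimal for none.

We nevertheless obtain matching upper and lower bounds that are logarithmic in the number of types. Our learners always keep her last choice on offer, which makes them safe for each individual user. Our lower bounds apply to unsafe learners too, so safety costs nothing even in the leading constant. The main technical step is to find, in polynomial time, a short informative sequence among exponentially many menus.

### 1.1 Related work

Fern and Tadepalli [2] bound the regret of an assistant by the entropy of the user's hidden goal. Their user can always take her optimal action, so each mistake reveals a correct one. Our user is confined to the menu. Environment design [3] and repeated inverse reinforcement learning [4] also learn from optimal behaviour, but concern unknown rewards and rely on the resulting linear constraints. Han, Albert and Xu [5] identify an agent in one or logarithmically many rounds using menus. They assume a continuous strategy space, linear utilities and non-degeneracy conditions. We allow arbitrary finite libraries of MDPs.

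Two simple methods apply directly to our problem. Offering the optimal configuration of every type in turn takes about $n/(K-1)$ rounds. Repeatedly offering every action set beside the current choice resembles policy iteration, whose polynomial bounds depend on the number of states and on $1/(1-\gamma)$ [6].

In technique, the closest work is that of Moshkov [7] and Hegedüs [8]. They identify one of $n$ concepts with $O(X\log n/\log X)$ membership queries, where $X$ is the extended teaching dimension. We borrow their greedy ordering of queries. Here no bound on $X$ is given, the queries cannot be enumerated, and each must contain the previous answer. We also use the familiar fact that the policies of an MDP form an acyclic unique sink orientation of a grid [9]. For wide menus we use the stable committee theorem of Jiang, Munagala and Wang [10].

## 2 A Model of User Choice

As in [1], there are finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an expected reward $R$, and a discount factor $\gamma<1$. Each type $\tau$ in a known library $\mathsf{Sk}$ of size $n$ has transitions $T(\cdot\mid s,u;\tau)$ and prior probability $W(\tau)>0$. The actions are partitioned into sets $\alpha_1,\dots,\alpha_m$, which we call *cells* and identify with $[m]$. We write $\alpha_*$ for the cell that is best on average under $W$.

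A *menu* $M\subseteq\mathcal S\times[m]$ offers a nonempty set $M(s)$ of cells at each state. Its *width* is $\max_s|M(s)|$. A *layout* is a menu of width one, and $\pi[s\to a]$ is the layout $\pi$ with its cell at $s$ replaced by $a$. The action sets of [1] are the constant layouts.

Let $V^M_\tau$ be the optimal value function of type $\tau$ when only the cells in $M(s)$ may be used at $s$. Let $V^*_\tau$ be the value of the full menu $\mathcal S\times[m]$. Define

$$Q^M_\tau(s,a)=\max_{u\in\alpha_a}\Big[R(s,u)+\gamma\sum_{s'}T(s'\mid s,u;\tau)V^M_\tau(s')\Big].$$

The user acts optimally for the menu in front of her. Her *choice* $\mathrm{ch}_\tau(M)$ is the layout that uses at each $s$ the smallest $a\in M(s)$ maximising $Q^M_\tau(s,a)$. This layout has value $V^M_\tau$.

Fix $2\le K\le m$. In round $t$ the learner shows a menu $M_t$ of width at most $K$ and observes the answer $\mathrm{ch}_\tau(M_t)$. It uses no rewards or transition statistics. The round is *suboptimal* if $V^{M_t}_\tau\ne V^*_\tau$. This benchmark is at least as demanding as the best single cell.

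A round can be implemented by holding the menu until the user has acted at every state. This happens almost surely under the ergodicity assumption of [1, Appendix A.1]. We count rounds, and the duration of a round depends on the cover time of her policy. Appendix A.1 below shows that some such observation assumption is needed.

Throughout, we put

$$r=\Big\lceil\frac m{K-1}\Big\rceil,\qquad \kappa=\max\Big\{7,\frac{r+1}{\ln r}\Big\},$$

and fix a partition of $[m]$ into $r$ *blocks* of size at most $K-1$. A *sweep* consists of $r$ rounds. The $i$-th offers the previous answer together with the $i$-th block at every state.

## 3 Determining the Optimal Layout

We first describe how menus are selected, then give the algorithm and its guarantees. All proofs are in Appendix A.

### 3.1 Informative Plans

Let $c$ be the user's last answer. A *plan from $c$* consists of a layout $\pi$ and menus $Z_0,\dots,Z_k$ of width at most $K$, where $k\le r$, $c\subseteq Z_0$, and $\pi\subseteq Z_j$ for $j\ge1$. The learner shows these menus in order and stops early if an answer differs from $\pi$. Thus every menu shown contains the preceding answer.

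The *outcome* is the sequence of answers. Given a distribution $\mu$ on types, the *mass* of an outcome is the probability of the types that produce it. An outcome of length $\ell$ is *informative* if its mass is at most

$$p_\ell=\begin{cases}3/4,&\ell\le2,\\ 1/\max\{4,\ell-1\},&\ell\ge3.\end{cases}$$

It is *conclusive* if every answer is $\pi$ and the union of the menus is the full menu. A conclusive outcome certifies that $\pi$ is optimal (Lemma 1).

**Proposition 1.** *For every $\mu$ and every layout $c$, there is a plan from $c$ each of whose outcomes is informative or conclusive. For rational data it can be computed deterministically in time polynomial in the binary size of the library and of $\mu$.*

The proof looks for a layout that most types would keep against any single alternative in some, possibly very wide, menu. It finds either a cheap question that divides the types, or such a layout whose verification must end the search or leave only a small group of types.

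### 3.2 Learning Algorithm

We call the resulting method Bayesian Environment Adaptation from Choices (BEACH).

**Algorithm 1** BEACH$(\mathsf{Sk},W,K)$

1. Set $U\leftarrow\mathsf{Sk}$, and let $c$ be the constant layout $\alpha_*$.
2. While $U\neq\emptyset$:
   - Execute the plan from $c$ given by Proposition 1 for $\mu=W(\cdot\mid U)$.
   - Set $c$ to the last answer. If the outcome is conclusive, show $c$ forever.
   - Otherwise delete from $U$ every type that would have produced a different outcome.
3. Repeat sweeps until one leaves the answer unchanged, then show that answer forever.

Step 3 is reached only by users outside the library.

### 3.3 Convergence of the Algorithm

**Theorem 1.** *For any MDP user $\tau$, whether or not she is in the library, the menus of BEACH satisfy*

$$V^{\alpha_*}_\tau\le V^{M_1}_\tau\le V^{M_2}_\tau\le\cdots$$

*at every state, and this sequence reaches $V^*_\tau$ after finitely many rounds. Her expected discounted reward from the start state $s^\circ$, with all changes of menu included, is at least $V^{\alpha_*}_\tau(s^\circ)$.*

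Safety and efficiency therefore survive a wrong library. The library determines only the speed.

**Theorem 2.** *A user of type $\tau\in\mathsf{Sk}$ has at most $\kappa\ln(1/W(\tau))$ suboptimal rounds under BEACH. In particular, the average over the population is at most $\kappa$ times the entropy of $W$ in nats.*

For $K=2$, $m\ge20$ and a uniform prior, this bound is $(m+1)\log_m n$. A similar bound holds if the user sometimes fails to optimise.

**Corollary 1.** *There is a variant of BEACH with the following property. If at most $E$ answers of a user $\tau\in\mathsf{Sk}$ are replaced by arbitrary layouts from the menus shown, she has at most $2\kappa\ln(1/W(\tau))+O(rE)$ suboptimal rounds. The learner need not know $E$.*

When $K$ is large, $\ln r$ can be much smaller than $\ln m$. A second learner recovers the difference, although we do not claim that it runs in polynomial time.

**Theorem 3.** *Let $L>32$ be an integer and $f=\lceil L/(K-1)\rceil$. There is a deterministic learner that satisfies the inequalities of Theorem 1 and gives every type in $\mathsf{Sk}$ at most*

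$$f+(f+r)\frac{\ln n}{\ln(L/32)}$$

*suboptimal rounds.*

## 4 Lower Bounds

We now give one domain on which no learner can improve these rates.

### 4.1 Domain Setup

The domain is a combination lock. Its states are $0,1,\dots,d$ and an absorbing state $\bot$, and each cell is a single action. The types are the strings $x\in[m]^d$. At state $i\ge1$, action $x_i$ leads to $i-1$ and every other action leads to $\bot$. State $0$ pays $1$ and leads to $\bot$. All other rewards are zero.

These moves take place with probability $\eta\in(0,1)$. Otherwise the next state is uniformly random. Any $\gamma\in(0,1)$ may be used. Every policy is then ergodic, and the transition laws of any two types are within $\eta$ in total variation. As $\eta\to0$ the transitions become arbitrarily uninformative, while the choices do not change.

### 4.2 Results

**Theorem 4.** *In this domain, the following hold for all learners, safe or not.*

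*(a) Let $b=\lceil\sqrt{2m}\,\rceil$. Every deterministic learner gives some type at least $(d-1/b)\lfloor(m-2b)/(K-1)\rfloor$ suboptimal rounds.*

*(b) If $K\le m/2$, every randomised learner gives a uniformly random type at least $dm/(18K)$ suboptimal rounds in expectation.*

Let $N(n,m,K)$ be the least number such that every library with at most $n$ types and $m$ cells admits a deterministic learner giving each type at most that many suboptimal rounds.

**Corollary 2.** *For $2\le K\le m/2$ and $n\ge m$,*

$$N(n,m,K)=\Theta\Big(\frac mK\log_m n\Big),$$

*with absolute constants, and randomisation does not change this order. As $m/K\to\infty$, uniformly in $d\ge1$,*

$$N(m^d,m,K)=(1+o(1))\frac{dm}{K-1}.$$

*Both statements remain true if the learner must satisfy the inequalities of Theorem 1.*

By Theorem 2, BEACH attains the optimal order in polynomial time when $K\le m^{1-\varepsilon}$ for fixed $\varepsilon>0$. It attains the optimal constant when $K=m^{o(1)}$.

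## 5 Conclusions

One extra action set per state lets a learner reach the user's unrestricted optimum from her choices alone, without ever lowering her value. The number of suboptimal menus is governed by the entropy of the population, however similar the dynamics of its members may be. Two questions remain open. The first is whether the optimal rate can be attained safely in polynomial time for very wide menus. The second is how the answer changes when each round reveals her choices at only some of the states.

## A Proofs

We begin by expressing choices through a ranking of layouts.

**Lemma 1.** *Every MDP user $\tau$ has a strict total order $\succ_\tau$ on layouts such that:*

*(a) $\mathrm{ch}_\tau(M)$ is the highest layout contained in $M$;*

*(b) if $\pi\subseteq M$, then $\mathrm{ch}_\tau(M)\neq\pi$ if and only if $\pi[s\to a]\succ_\tau\pi$ for some $(s,a)\in M$.*

*Proof.* We omit $\tau$. Rank layouts by larger $\sum_sV^\pi(s)$, then by smaller $\sum_s\pi(s)$, and break the remaining ties in a fixed way.

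Let $c=\mathrm{ch}(M)$ and let $z\subseteq M$ be a layout. Then $V^z\le V^M=V^c$. If the sums of values are equal, then $V^z=V^M$. In that case each $z(s)$ maximises $Q^M(s,\cdot)$ over $M(s)$, so $z(s)\ge c(s)$. Hence $c\succ z$ unless $z=c$. This proves (a), and with it the "if" part of (b).

Conversely, suppose that no single switch in $M$ improves $\pi$. By (a), $\mathrm{ch}(\pi\cup\{(s,a)\})=\pi$ for each $(s,a)\in M$. Thus $Q^\pi(s,a)\le V^\pi(s)$, with equality only if $a\ge\pi(s)$. So $V^\pi$ solves the Bellman equation of $M$, and $\mathrm{ch}(M)=\pi$. □

**Proof of Proposition 1.** We consider only types in the support of $\mu$. For a layout $\pi$ and a set $Y$ of state–cell pairs, put

$$D(\pi,Y)=\{\tau:\mathrm{ch}_\tau(\pi\cup Y)\ne\pi\},\qquad \delta(\pi,Y)=\mu(D(\pi,Y)).$$

Lemma 1(b) gives

$$D(\pi,Y)=\bigcup_{e\in Y}D(\pi,\{e\}).\tag{1}$$

We write $\delta(\pi,e)$ for $\delta(\pi,\{e\})$. Call a plan from $c$ a *split* if all its outcomes have length at most $2$ and mass at most $3/4$. We are done whenever we find a split.

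The proof has three claims. The first constructs splits, the second combines layouts found for two submenus, and the third uses this to carry out a descent.

**Claim 1.** *Suppose that $\delta(\pi,c)<1/4$, that $\pi\cup Y$ has width at most $K$, that $\delta(\pi,Y)\ge1/4$, and that $\delta(\pi,e)\le3/4$ for every $e\in Y$. Then we can find a split.*

*Proof.* We find $Y'\subseteq Y$ with $\delta(\pi,Y')\in[1/4,3/4]$. If no single pair works, every pair has $\delta(\pi,e)<1/4$. In that case add pairs one at a time until the mass first reaches $1/4$. By (1) it is then below $1/2$.

Use the plan with layout $\pi$ and menus $c\cup\pi$ and $\pi\cup Y'$. An outcome of length one has mass below $1/4$. The outcome $(\pi,\pi)$ has mass at most $1-\delta(\pi,Y')$. Every other outcome has mass at most $\delta(\pi,Y')$. □

Let $G\supseteq c$ be a menu of any width. A layout $\pi\subseteq G$ is a *consensus* of $G$ if

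$$\delta(\pi,c)<1/4\quad\text{and}\quad\delta(\pi,e)<1/4\ \text{ for all }e\in G.$$

A consensus need not be any type's choice from $G$, since different types may object to it through different pairs.

**Claim 2.** *Let $G',G''\supseteq c$ agree at every state except $s$, and let $\pi',\pi''$ be consensuses of $G',G''$ respectively. Either one of them is a consensus of $G'\cup G''$, or we can find a split.*

*Proof.* Suppose neither is. Then there are pairs $e''=(s,a'')\in G''$ and $e'=(s,a')\in G'$ with $\delta(\pi',e'')\ge1/4$ and $\delta(\pi'',e')\ge1/4$. If either mass is at most $3/4$, Claim 1 applies to that pair. So assume both exceed $3/4$, and define

$$z''=\pi'[s\to a'']\subseteq G'',\qquad z'=\pi''[s\to a']\subseteq G'.$$

Types of total mass greater than $1/2$ satisfy both $z''\succ\pi'$ and $z'\succ\pi''$. Each such type also satisfies $z'\succ\pi'$ or $z''\succ\pi''$. Otherwise its order would contain the cycle

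$$\pi'\succeq z'\succ\pi''\succeq z''\succ\pi'.$$

By Lemma 1(a), $\delta(\pi',z')+\delta(\pi'',z'')>1/2$. By symmetry assume $\delta(\pi',z')>1/4$. Every pair $e\in z'$ lies in $G'$, so $\delta(\pi',e)<1/4$. Since $\pi'\cup z'$ has width at most $2$, Claim 1 applies. □

**Claim 3.** *We can find either a split, or a menu $G\supseteq c$ with a consensus $\pi$ such that $G$ is the full menu or no type chooses $\pi$ from $G$.*

*Proof.* Call $G\supseteq c$ *good* if $\mathrm{ch}_\tau(G)$ is a consensus of $G$ for some type $\tau$, and *bad* otherwise. Testing this involves at most $n$ candidate layouts. If the full menu is good, we are done. Otherwise we start from it and maintain a bad menu $G$.

Suppose some $G(s)$ contains two cells other than $c(s)$. Deleting one or the other gives menus $G'$ and $G''$ with union $G$. If either is bad, replace $G$ by it. If both are good, Claim 2 gives a split or a consensus of $G$. No type chooses this consensus from $G$, because $G$ is bad.

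If there is no such state, then $G$ has width at most $2$. A layout chosen from $G$ by mass greater than $3/4$ would be a consensus of $G$, which would make $G$ good. So the plan consisting of $G$ alone is a split.

Each replacement deletes a pair, so there are at most $|\mathcal S|m$ replacements. □

It remains to turn such a pair $(G,\pi)$ into a plan. Partition $G$ into sets $Y_1,\dots,Y_r$ according to the block of each pair's cell. If some $\delta(\pi,Y_j)\ge1/4$, Claim 1 applies. Otherwise order these sets greedily, so that each $Y_j$ maximises, among the sets remaining, the mass of

$$F_j=D(\pi,Y_j)\setminus\bigcup_{i<j}D(\pi,Y_i).$$

The sets $F_j$ are disjoint and their masses are nonincreasing. Hence $\mu(F_j)\le\min\{1/4,1/j\}$.

Use the plan with layout $\pi$ and menus $Z_0=c\cup\pi$ and $Z_j=\pi\cup Y_j$ for $1\le j\le r$. There are three kinds of outcome.

- The answer to $Z_0$ differs from $\pi$. Such an outcome has mass below $1/4$.
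- The first answer different from $\pi$ is given to $Z_j$, with $j\ge1$. The length is $j+1$ and the mass is at most $\mu(F_j)\le p_{j+1}$.
- Every answer is $\pi$. By (1), the types producing this outcome choose $\pi$ from $G$. By Claim 3, the outcome is conclusive or has mass zero.

The construction evaluates $\mathrm{ch}_\tau$ a number of times polynomial in $n$, $|\mathcal S|$ and $m$. Each evaluation solves one discounted MDP, which takes polynomial time by linear programming [11]. □

**Proof of Theorem 1.** The first menu contains $\alpha_*$. Each later menu contains the previous answer, whose value equals that of the previous menu. This gives the chain of inequalities.

An informative outcome has mass below one, so it deletes a type. Step 2 therefore executes finitely many plans. After a conclusive outcome the answer is the user's highest layout, by Lemma 1(b). The same holds after a sweep that changes nothing. Every other sweep strictly raises the answer in $\succ_\tau$, so Step 3 terminates.

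Let $s_i$, $u_i$ and $M_{(i)}$ be the state, action and menu at time step $i$. Consider

$$X_i=\sum_{j<i}\gamma^jR(s_j,u_j)+\gamma^iV_\tau^{M_{(i)}}(s_i).$$

Since $u_i$ is optimal for $M_{(i)}$ and $V_\tau^{M_{(i+1)}}\ge V_\tau^{M_{(i)}}$, this is a bounded submartingale. The expectation of its limit is her expected discounted reward, which is therefore at least $X_0\ge V_\tau^{\alpha_*}(s^\circ)$. □

**Proof of Theorem 2.** We have

$$\ell\le\kappa\ln(1/p_\ell)\qquad(1\le\ell\le r+1).\tag{2}$$

Indeed, $2/\ln(4/3)<7$, $5/\ln4<7$, and $(j+1)/\ln j$ increases for $j\ge4$.

An informative outcome of length $\ell$ multiplies $W(U)$ by at most $p_\ell$. The true type is never deleted, so $W(U)\ge W(\tau)$ throughout. By (2), the plans before the conclusive one take at most $\kappa\ln(1/W(\tau))$ rounds in total. In the conclusive plan and afterwards, every answer is her highest layout. □

**Proof of Corollary 1.** Maintain weights on the types, initially $W$, and execute plans forever with $\mu$ proportional to the weights. After each plan, multiply by $\lambda=1/(8r)$ the weight of every type that would have produced a different outcome.

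The total weight never increases. An informative outcome of length $\ell$ multiplies it by at most $p_\ell+\lambda\le\sqrt{p_\ell}$. For $p_\ell=3/4$ this inequality follows from $\lambda\le1/16$, and otherwise from $\lambda\le p_\ell\le1/4$.

The true type keeps weight at least $W(\tau)\lambda^E$. By (2), informative outcomes take at most $2\kappa\big(\ln(1/W(\tau))+E\ln(8r)\big)$ rounds. A conclusive outcome without a false answer has no suboptimal round. There are at most $E$ other conclusive outcomes, each of length at most $r+1$. Finally, $\kappa\ln(8r)=O(r)$. □

**Proof of Theorem 3.** We use the following case of [10, Theorem 1].

> Let a finite nonempty set $U$ of voters have strict rankings of a finite set of candidates. For every positive integer $L$ there is a set $C$ of at most $L$ candidates such that, for every candidate $z$, fewer than $32|U|/L$ voters rank $z$ above all members of $C$.

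Our voters are types and our candidates are layouts. To *feed* a set $C$ of at most $L$ layouts, offer them $K-1$ at a time, always together with the previous answer (initially $\alpha_*$). This takes at most $f$ rounds. By Lemma 1(a), the last answer is at least as high as every member of $C$.

Start with $U=\mathsf{Sk}$. While $|U|>L$, perform the following phase. Feed a set $C$ given by the quoted theorem, and then sweep. If $z$ is the last answer, keep only the types that rank $z$ above all members of $C$. Once $|U|\le L$, feed the highest layouts of the remaining types and show the last answer forever.

Each phase shrinks $U$ by a factor of at least $L/32$. A $j$-th phase occurs only if $n(32/L)^{j-1}>L$, which implies $j\le\ln n/\ln(L/32)$. So the procedure ends within the stated number of rounds.

If the user has not reached her highest layout after a feed, the following sweep strictly raises her answer, and her type is kept. Thus she either reaches her highest layout in some phase, or remains in $U$ and reaches it in the final feed. Every menu contains the previous answer, so she never loses it. The inequalities of Theorem 1 follow as before. □

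**Proof of Theorem 4.** Let $\tilde V^M$ be the value in the deterministic lock with discount $\gamma\eta$. Substitution in the Bellman equation gives

$$V^M=\tilde V^M+\frac{\gamma(1-\eta)}{1-\gamma}\,\operatorname{mean}_s\tilde V^M(s).$$

So the choices and the suboptimal rounds are those of the deterministic lock.

Define the *depth* of $M$ as the largest $h\in\{0,\dots,d\}$ with $x_i\in M(i)$ for all $1\le i\le h$. The answer is $x_i$ at the states $1\le i\le h$, and $\min M(s)$ at every other state $s$. The round is suboptimal exactly when $h<d$.

*(a)* Put $q=\lfloor(m-2b)/(K-1)\rfloor$. We may assume $q\ge1$. An adversary plays $d$ stages of $q$ rounds each. Before stage $i$ it has fixed $x_1,\dots,x_{i-1}$ and a set $X_i$ of at least $m-b$ candidates for $x_i$, with $X_1=[m]$. During the stage it answers according to the fixed prefix at states $1,\dots,i-1$, and with $\min M(s)$ elsewhere.

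After the stage, delete from $X_i$ every cell that appeared as a non-minimal element of some $M(i)$ during the stage. At least $m-b-q(K-1)\ge b$ cells remain. Each round offered at most one of them at state $i$. So some remaining cell was offered there in at most $q/b$ rounds. Take this cell as $x_i$.

If $i<d$, obtain $X_{i+1}$ by deleting from $[m]$ all cells offered at state $i+1$ in those rounds. This deletes at most $Kq/b\le2m/b\le b$ cells, as required.

For the resulting type $x$, every menu of stage $i$ has depth at most $i$. If its depth equals $i$, then $x_i=\min M(i)$. So all the adversary's answers are correct. Every round before stage $d$ is suboptimal, as are all but $q/b$ rounds of stage $d$.

*(b)* Strengthen the learner by revealing, after each round, the depth $h$ and the prefix $x_1,\dots,x_h$. Let $g<d$ be the largest depth so far. Given the history, $x_{g+1}$ is uniform on some set of $v$ cells not yet excluded, and the later coordinates are independent and uniform. Put $\Phi=(d-g-1)m+v$, and put $\Phi=0$ once depth $d$ is reached. Initially $\Phi=dm$.

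A menu that misses the known prefix leaves $\Phi$ unchanged. Any other menu *tests* coordinate $g+1$ with some number $k\le K$ of its $v$ candidates. Failure lowers $\Phi$ by $k$. Success has probability $k/v$, lowers $\Phi$ by $v$, and starts a test of the next coordinate, if there is one, in the same round. So each test lowers $\Phi$ by at most $2K$ in conditional expectation.

Every test after the first succeeds with probability at most $K/m\le1/2$. A round thus contains at most three tests in expectation, and lowers $\Phi$ by at most $6K$ in expectation.

Let $t^*$ be the first optimal round, and assume $\mathbb Et^*<\infty$, since otherwise there is nothing to prove. Summing the decreases gives $\mathbb Et^*\ge y$, where $y=dm/(6K)$. Also, the first round is suboptimal with probability at least $1/2$. Hence

$$\mathbb E[t^*-1]\ge\max\{y-1,1/2\}\ge y/3.\qquad\square$$

**Proof of Corollary 2.** For the order, apply Theorem 3 with $L=32m$, and Theorem 4(b) with $d=\lfloor\log_mn\rfloor\ge\frac12\log_mn$.

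For the constant, take $L=\lceil m/\ln m\rceil$. As $m/K\to\infty$ we have $f=o(r)$, $r=(1+o(1))m/(K-1)$ and $\ln(L/32)=(1-o(1))\ln m$. Theorem 3 gives the upper bound. Theorem 4(a) matches it, since $b\to\infty$ and $b=o(m)$. □

### A.1 Discussion of the Observation Hypothesis

Suppose the learner sees only trajectories from the start state, with no assumption that they visit every state. Then no bound polynomial in $m$ and $\log n$ is possible.

To see this, take an $m$-ary tree of depth $d$, in which action $a$ moves to the $a$-th child. There is one type for each of the $n=m^d$ leaves. The user's own leaf leads to a paying state, and all other leaves lead to $\bot$. A menu of width $K$ makes at most $K^d$ leaves reachable from the root. Unless hers is among them, her value at the root is zero and her trajectory does not depend on her type. Every deterministic learner therefore gives some type at least $(m/K)^d-1=n^{1-\log_mK}-1$ suboptimal rounds.
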